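# Selecting Concepts by Regret: Tight Guarantees and the Exact Cost of Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A concept-based policy acts on a few Boolean features chosen from a larger bank. Raman, Milani and Fang (2026) choose $k$ concepts with an integer program and bound the value loss by $2(\epsilon_k^*+4\delta)/(1-\gamma)^2$. Here $\epsilon_k^*$ is the least abstraction error of $k$ concepts, and $\delta$ is the error in the action values. Their selection can be poor even when $k$ concepts support an optimal policy. From the same input, we select $k$ concepts with loss at most
$$\frac{\min\{L_k^*,\,(1-1/A)\,\epsilon_k^*\}+4\delta}{1-\gamma},$$
where $A$ is the number of actions and $L_k^*$ is the worst-state loss of the best $k$-concept policy. We then determine the cost of selecting in polynomial time. With $n$ states, $\lceil Ak\ln n\rceil$ concepts give the same guarantee, while $(1-\zeta)Ak\ln n$ concepts give no finite approximation to $L_k^*$ unless P = NP. If an additive slack $\eta$ is allowed, we find the exact coefficient that replaces $A$, apart from finitely many values of $\eta$. It tends to $1/\eta$ as $A$ grows. The coefficient $4$ is optimal, and the factor $1/(1-\gamma)$ is optimal in polynomial time as $A$ grows.

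## 1 Introduction

Concept-based agents describe a state by answering a short list of human-readable questions, and they choose actions from the answers alone. A short list is easier to inspect, but it may omit something the agent needs.

Raman, Milani and Fang (2026) made the choice of this list an optimization problem. Their Decision-Relevant Selection (DRS) algorithm separates states whose action values differ, and their main theorem bounds its value loss when those values are estimated. Two questions remain. Can a selection compete with the *performance* of the best $k$ concepts, rather than their abstraction error? And what can be guaranteed without solving an NP-hard problem?

We answer both by measuring a group of states by the regret of the best action distribution they can share. This quantity bounds the value loss from above and below. High regret is witnessed by at most $A$ states, so a covering algorithm needs about $Ak\ln n$ concepts. With slack, we do better by counting states with fractional exponents. The analysis rests on a new inequality for weighted geometric means, and a reduction from Label Cover shows that the resulting coefficient is exact.

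**Contributions:** We (i) strengthen the DRS value guarantee at the same budget and make it competitive with the best $k$-concept policy; (ii) give polynomial-time selection algorithms; (iii) prove that the number of concepts they use is optimal, including its leading constant; and (iv) prove matching limits for the horizon and the estimation error.

## 2 Preliminaries

**Reinforcement Learning.** We consider a Markov decision process (MDP) $(\mathcal S,\mathcal A,P,R,\gamma)$ with $n\ge2$ states, $A\ge2$ actions and $\gamma\in[0,1)$. Its optimal value functions are $V^*$ and $Q^*$. Policies are stationary and may be stochastic. The *loss* of a policy is
$$L(\pi)=\max_s\,\bigl(V^*(s)-V^\pi(s)\bigr).$$
Numerical inputs and fixed parameters of algorithms are rational.

**Concept-Based Models.** A bank $\mathcal C=\{c_1,\dots,c_K\}$ consists of functions $c_j:\mathcal S\to\{0,1\}$. For $\mathbf c\subseteq\mathcal C$, let $g_{\mathbf c}(s)$ list the selected concepts at $s$. We call the nonempty level sets of $g_{\mathbf c}$ *cells*. A policy on $\mathbf c$ uses one action distribution per cell, and $L(\mathbf c)$ is the least loss of such a policy.

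**State Abstractions.** The abstraction error of $\mathbf c$ and its optimum at budget $1\le k\le K$ are
$$\epsilon(\mathbf c)=\max_{g_{\mathbf c}(s)=g_{\mathbf c}(s')}\ \max_a|Q^*(s,a)-Q^*(s',a)|,\qquad \epsilon_k^*=\min_{|\mathbf c|\le k}\epsilon(\mathbf c).$$
We improve the following guarantee, stated with the optimal policy as the reference policy.

**Theorem 2.1** (Raman et al., 2026, Sections 3.3 and 4.2). *Suppose $\|\hat Q-Q^*\|_\infty\le\delta$. Run on $\hat Q$ with its separation parameter $\rho=0$, DRS returns a set $\hat{\mathbf c}$ of at most $k$ concepts with $\epsilon(\hat{\mathbf c})\le\epsilon_k^*+4\delta$, and hence*
$$L(\hat{\mathbf c})\le\frac{2(\epsilon_k^*+4\delta)}{(1-\gamma)^2}.$$

## 3 Identifying Low-Regret Concepts

We first show why abstraction error can select the wrong concepts, then introduce a criterion that tracks the loss.

### 3.1 Problem Setting

A selection algorithm receives $\mathcal C$, $k$ and a table $\hat Q$ with $\|\hat Q-Q^*\|_\infty\le\delta$. It need not know $\delta$.

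**Example 3.1.** Take four absorbing states $(x,y)\in\{0,1\}^2$, actions $\{0,1\}$, rewards $(x+\mathbf 1[a=y])/2$ and $\gamma>0$. The concepts are $x$ and $y$, and $k=1$. Their abstraction errors are $1/2$ and $1/(2(1-\gamma))$, so DRS with $\rho=0$ selects $x$. The best policy on $x$ loses $1/(4(1-\gamma))$, whereas $y$ supports an optimal policy.

**Objective.** We aim to compete with $L_k^*=\min_{|\mathbf c|\le k}L(\mathbf c)$. By the example, minimizing abstraction error gives no finite approximation to $L_k^*$.

### 3.2 Defining Regret

**Definition 3.2** (Regret). For $q\in\mathbb R^A$, an action distribution $p$, and a finite collection $Z$ of vectors, let
$$r(q,p)=\max_a q(a)-\langle p,q\rangle,\qquad r(Z)=\min_p\max_{q\in Z}r(q,p),$$
with $r(\emptyset)=0$. Identify a state $s$ with $Q^*(s,\cdot)$. Let $r(\mathbf c)$ be the largest regret of a cell of $\mathbf c$, and let $r_k^*=\min_{|\mathbf c|\le k}r(\mathbf c)$. We write $\hat r$ and $\hat r_k^*$ when $\hat Q$ replaces $Q^*$.

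Computing $r(Z)$ is a linear program. The sets $\{p:r(q,p)\le\tau\}$ are convex and lie in a simplex of dimension $A-1$, so Helly's theorem gives
$$r(Z)=\max\{r(W):W\subseteq Z,\ |W|\le A\}.\tag{1}$$

### 3.3 Benefits of Low-Regret Concepts

**Proposition 3.3.** *For a policy $\pi$, let $r_\pi=\max_s r(Q^*(s,\cdot),\pi(s))$. Then $r_\pi\le L(\pi)\le r_\pi/(1-\gamma)$. Moreover, $r(\mathbf c)\le(1-1/A)\,\epsilon(\mathbf c)$ for every $\mathbf c$. Consequently,*
$$r_k^*\le\min\{L_k^*,\ (1-1/A)\,\epsilon_k^*\}.\tag{2}$$

Thus a guarantee in terms of $r_k^*$ competes with both benchmarks. All proofs are in Appendix A.

## 4 Concept Selection Algorithms

Each algorithm returns a set $\hat{\mathbf c}$ together with the policy $\hat\pi$ that minimizes estimated regret on every cell.

### 4.1 Selection with an Exact Budget

**Exact selection** minimizes $\tau$ over $x\in\{0,1\}^K$ and action distributions $(p_s)_{s\in\mathcal S}$, subject to
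$$\sum_jx_j\le k,\qquad r(\hat Q(s,\cdot),p_s)\le\tau,\qquad p_s(a)-p_{s'}(a)\le\sum_jx_j\mathbf 1[c_j(s)\ne c_j(s')]$$
for all $s,s',a$. The last constraint says exactly that states in one cell share a distribution. This mixed-integer linear program therefore has optimum $\hat r_k^*$.

### 4.2 Selection in Polynomial Time

**Covering selection** guesses a level $\tau$. It counts the sets of at most $A$ states that lie in one cell and have estimated regret above $\tau$. It then greedily adds concepts to reduce this count.

To use fewer concepts, we allow additional regret $\eta G$, where $0\le\eta<1/2$ and
$$G=\max_{s,a,b}\bigl(\hat Q(s,a)-\hat Q(s,b)\bigr)$$
is the largest action gap. The saving is governed by the following constant.

**Definition 4.1** (Width). A *configuration* consists of vectors $q_1,\dots,q_m\in[0,1]^A$ with $m\le A$, and a level $\tau\ge0$ with $r([m])>\tau$. Here $r(I)$ means $r(\{q_i:i\in I\})$. A set $I\subseteq[m]$ is *admissible* if $r(I)\le\tau$. The *width* of the configuration is
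$$\min\Bigl\{\sum_i\theta_i:\ \theta\ge0,\ \ \sum_{i\notin I}\theta_i\ge1\text{ for every admissible }I\Bigr\}.\tag{3}$$
Let $\alpha_A(\eta)$ be the largest width of a configuration with $r([m])>\tau+\eta$.

There are only finitely many possible families of admissible sets. So the maximum exists, and $\alpha_A$ is a nonincreasing step function with finitely many jumps.

**Lemma 4.2.** *For $0\le\eta<1/2$,*
$$\max\Bigl\{2,\frac{A}{\lfloor\eta A\rfloor+1}\Bigr\}\le\alpha_A(\eta)\le\min\Bigl\{A,\frac1\eta\Bigr\}.$$
*In particular, $\alpha_A(\eta)=A$ for $\eta<1/A$, and $\alpha_A(\eta)\to1/\eta$ as $A\to\infty$.*

**Fractional selection** has a precision parameter $\zeta>0$ and sets $N=\lceil2/\zeta\rceil$. If $G=0$, it returns the empty set. Otherwise it gives each state $s$ the *type*
$$q_s(a)=\frac1N\Bigl\lfloor \frac NG\bigl(\hat Q(s,a)-\min_b\hat Q(s,b)\bigr)\Bigr\rfloor .$$
For a guessed level $\tau$, a *conflict* is a set $W$ of at most $A$ types with $r(W)>\tau+\eta$. For each conflict, solve (3), and scale the solution $\theta^W$ up to total $2$ if its total is smaller. The algorithm greedily adds concepts to reduce
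$$\Phi(\mathbf c)=\sum_{\text{conflicts }W}\ \sum_{\text{cells }Z\text{ of }\mathbf c}\ \prod_{i\in W:\ \theta^W_i>0}|Z_i|^{\theta_i^W},\tag{4}$$
where $Z_i$ is the set of states of type $i$ in $Z$.

The potential starts at $O(n^{\alpha_A(\eta)})$ rather than $n^A$. It no longer counts tuples, so the usual set cover analysis does not apply. The next inequality shows that it still decays at the same rate.

**Lemma 4.3** (Splitting Inequality). *Let $\theta_1,\dots,\theta_m>0$ have sum at least $2$. Let $\mu_1,\dots,\mu_m$ be distributions on $\{0,1\}^k$, and put $x_{ji}=\mu_i(\{z:z_j=1\})$. If $\sum_{i:\mu_i(z)=0}\theta_i\ge1$ for every $z\in\{0,1\}^k$, then*
$$\sum_{j=1}^k\Bigl(1-\prod_ix_{ji}^{\theta_i}-\prod_i(1-x_{ji})^{\theta_i}\Bigr)\ge1.$$

### 4.3 Performance Guarantees

**Theorem 4.4.** *Suppose $\|\hat Q-Q^*\|_\infty\le\delta$.*

*(a) Exact selection returns at most $k$ concepts with*
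$$L(\hat\pi)\le\frac{r_k^*+4\delta}{1-\gamma}\le\frac{\min\{L_k^*,\,(1-1/A)\epsilon_k^*\}+4\delta}{1-\gamma}.\tag{5}$$

*(b) Covering selection achieves (5) with at most $\lceil Ak\ln n\rceil$ concepts, in polynomial time for fixed $A$. A randomized variant does so with probability at least $2/3$, in time that is also polynomial in $A$.*

*(c) For fixed $A$, $\eta$ and $\zeta$, fractional selection runs in polynomial time. It returns at most $k\bigl(\alpha_A(\eta)\ln n+A^2\ln(N+1)\bigr)+2$ concepts with*
$$L(\hat\pi)\le\frac{r_k^*+4\delta+(\eta+\zeta)G}{1-\gamma}.$$

The bound (5) is smaller than that of Theorem 2.1 by a factor of at least $2/(1-\gamma)$. With exact action values, it gives an optimal policy whenever some $k$ concepts support one.

### 4.4 Limits of Concept Selection

In the next two theorems, the algorithm receives the whole MDP and $\hat Q=Q^*$. It only has to output concepts, and it is credited with the best policy on them. Both theorems hold even if the guarantee is required only for large $n$.

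**Theorem 4.5** (Number of Concepts). *Fix $A\ge2$ and $\eta\in[0,1/2)$. There is $\eta'>\eta$ such that the following holds for all fixed $\gamma\in[0,1)$ and $\zeta\in(0,1)$. Unless P = NP, no polynomial-time algorithm always returns at most $(1-\zeta)\alpha_A(\eta)\,k\ln n$ concepts with*
$$L(\hat{\mathbf c})\le\frac{r_k^*+\eta'G}{1-\gamma}.$$
*Moreover, with at most $(1-\zeta)Ak\ln n$ concepts, it is NP-hard to obtain a smaller loss than the uniformly random policy, even when that loss is positive and $L_k^*=0$.*

Together with Theorem 4.4, this identifies $\alpha_A(\eta)\,k\ln n$ as the polynomial-time threshold at every slack $\eta$ where $\alpha_A$ does not jump. For $\eta=0$, use part (b). For other such $\eta$, use part (c) at a slightly smaller slack.

**Theorem 4.6** (Horizon). *Fix $\gamma\in(0,1)$ and $\zeta\in(0,1)$. For every sufficiently large fixed $A$ there is $c>0$ such that, unless P = NP, no polynomial-time algorithm always returns at most $kn^c$ concepts with*
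$$L(\hat{\mathbf c})\le\frac{1-\zeta}{1-\gamma}\,L_k^*.$$
*If losses are instead averaged over a given initial distribution, the same holds with any finite factor in place of $(1-\zeta)/(1-\gamma)$.*

The last statement is the reason we use the worst-state loss as our benchmark.

**Proposition 4.7** (Estimation Error). *Fix $\delta,\zeta>0$. There is an input $(\hat Q,\mathcal C,k=1)$, with an arbitrarily large bank, such that every proper subset $\hat{\mathbf c}\subsetneq\mathcal C$ has $L(\hat{\mathbf c})\ge(4-\zeta)\delta/(1-\gamma)$ in some MDP with $\|\hat Q-Q^*\|_\infty\le\delta$ and $L_k^*=0$. The coefficient $1-1/A$ in (5) is also optimal.*

## 5 Related Work

**Concept Selection and State Abstractions.** The problem and the use of estimated action values come from Raman et al. (2026), who build on Abel et al. (2016). Linear dependence on the horizon for a *given* representation is known in several forms (Singh and Yee, 1994; Dong et al., 2019; Russo, 2020). The first part of Proposition 3.3 is the performance difference argument of Kakade and Langford (2002). Guan et al. (2026) study the cost of sharing an action distribution within a cell. Walsh (2026) and Li and Shen (2026) assess representations by regret and note that pairwise tests are insufficient. Our results concern selection from a bank and its computational cost.

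**Test Selection.** Separating all pairs of $n$ items admits a $(1+\ln n)$-approximation (Berman et al., 2005). For adaptive testing with overlapping decisions, Javdani et al. (2014) greedily cut hyperedges, and Chen et al. (2015) use a product objective. Covering selection is a nonadaptive use of the hyperedge idea. Its randomized variant uses the reweighting method of Clarkson (1995) and Brönnimann and Goodrich (1995). To our knowledge, Lemma 4.3, the potential (4) and the threshold $\alpha_A(\eta)\ln n$ are new.

**Hardness of Approximation.** Raman et al. (2026) prove NP-hardness of exact concept selection. Inapproximability is known for sensor selection in factored MDPs (Bhargav et al., 2024) and for stationary policies under partial observation (Lusena et al., 2001). Theorem 4.5 builds on the $\ln n$ threshold for set cover (Feige, 1998; Moshkovitz, 2015; Dinur and Steurer, 2014) and on the splitters of Naor et al. (1995). We obtain the larger coefficient by letting each label act on only some types of state. The prefix pruning in Theorem 4.6 comes from work on membership comparable sets (Ogihara, 1995; Beigel et al., 1995).

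## 6 Discussion and Conclusion

Selecting by regret gives a guarantee against the best $k$-concept policy, and the width determines how many additional concepts polynomial time requires. The polynomial-time algorithms are useful when the bank is much larger than $k\ln n$. For smaller banks, exact selection is the appropriate method.

Our results assume perfect concept predictors and an explicit table $\hat Q$, and we have not run experiments. We do not know whether Theorem 4.4(c) can be achieved in time polynomial in $A$. The best horizon factor for a small fixed action set is also open.

## References

- Abel, Hershkowitz and Littman. Near optimal behavior via approximate state abstraction. ICML, 2016.
- Arora, Lund, Motwani, Sudan and Szegedy. Proof verification and the hardness of approximation problems. JACM, 1998.
- Beigel, Kummer and Stephan. Approximable sets. Information and Computation, 1995.
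- Berman, DasGupta and Kao. Tight approximability results for test set problems in bioinformatics. JCSS, 2005.
- Bhargav, Ghasemi and Sundaram. Optimal sensor and actuator selection for factored Markov decision processes. arXiv:2407.07310, 2024.
- Brönnimann and Goodrich. Almost optimal set covers in finite VC-dimension. Discrete & Computational Geometry, 1995.
- Chen, Javdani, Karbasi, Bagnell, Srinivasa and Krause. Submodular surrogates for value of information. AAAI, 2015.
- Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. JACM, 1995.
- Dinur and Steurer. Analytical approach to parallel repetition. STOC, 2014. arXiv:1305.1979.
- Dong, Van Roy and Zhou. Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366, 2019.
- Feige. A threshold of ln n for approximating set cover. JACM, 1998.
- Guan, Maity and Tsiotras. Performance-driven environment abstraction with multi-timescale learning. arXiv:2606.17377, 2026.
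- Javdani, Chen, Karbasi, Krause, Bagnell and Srinivasa. Near optimal Bayesian active learning for decision making. AISTATS, 2014.
- Kakade and Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
- Li and Shen. Decision sufficiency of learned representation interfaces for safe generative control. arXiv:2610.27446, 2026.
- Lusena, Goldsmith and Mundhenk. Nonapproximability results for partially observable Markov decision processes. JAIR, 2001.
- Moshkovitz. The projection games conjecture and the NP-hardness of ln n-approximating set-cover. Theory of Computing, 2015.
- Naor, Schulman and Srinivasan. Splitters and near-optimal derandomization. FOCS, 1995.
- Ogihara. Polynomial-time membership comparable sets. SIAM J. Computing, 1995.
- Raman, Milani and Fang. Selecting decision-relevant concepts in reinforcement learning. arXiv:2604.04808, 2026.
- Raz. A parallel repetition theorem. SIAM J. Computing, 1998.
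- Russo. Approximation benefits of policy gradient methods with aggregated states. arXiv:2007.11684, 2020.
- Singh and Yee. An upper bound on the loss from approximate optimal-value functions. Machine Learning, 1994.
- Walsh. Support sufficiency as action-sufficient compression. arXiv:2606.09858, 2026.

## Appendix A: Proofs

We use two facts about MDPs in which every state is absorbing. First, $L(\mathbf c)=r(\mathbf c)/(1-\gamma)$. Second, any table $Q$ is realized as $Q^*$ by the rewards $R(s,a)=Q(s,a)-\gamma\max_bQ(s,b)$.

### A.1 Proof of Proposition 3.3

Let $P_\pi$ be the transition matrix of $\pi$. The Bellman equations give
$$(V^*-V^\pi)(s)=r(Q^*(s,\cdot),\pi(s))+\gamma\,\bigl(P_\pi(V^*-V^\pi)\bigr)(s).$$
The last term lies in $[0,\gamma L(\pi)]$, which proves the first claim.

For the second, fix a cell $Z$ and write $\epsilon=\epsilon(\mathbf c)$. The case $\epsilon=0$ is immediate. Otherwise let $l_a=\min_{s\in Z}Q^*(s,a)$, and choose $\lambda$ so that the numbers $p_a=\max\{l_a-\lambda,0\}/\epsilon$ sum to one. Then $l_b-\epsilon p_b\le\lambda$ for all $b$, and $\langle p,l\rangle=\lambda+\epsilon\|p\|_2^2$. If $b$ is optimal at $s\in Z$, then
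$$r(Q^*(s,\cdot),p)\le\sum_{a\ne b}p_a(l_b+\epsilon-l_a)=l_b-\langle p,l\rangle+\epsilon(1-p_b)\le\epsilon(1-\|p\|_2^2)\le\epsilon(1-1/A).$$
Minimizing over policies and concept sets gives (2). ∎

### A.2 Proof of Lemma 4.2

The set $[m]$ is not admissible, so $\theta\equiv1$ is feasible in (3). Hence $\alpha_A(\eta)\le A$.

Suppose $\eta>0$ and $r([m])>\tau+\eta$. By the minimax theorem, some distribution $\nu$ on $[m]$ has $\sum_i\nu_i\,r(q_i,p)>\tau+\eta$ for every $p$. If $p$ certifies that $I$ is admissible, this sum is at most $\tau+\nu([m]\setminus I)$. Thus $\nu/\eta$ is feasible, and $\alpha_A(\eta)\le1/\eta$.

For the lower bounds, take $\tau=0$. Two distinct standard basis vectors have regret $1/2$ and width $2$. Next let $j=\lfloor\eta A\rfloor+1$, so $j<A$. For $i,a\in[A]$, define the *cyclic configuration* by
$$q_i(a)=\mathbf 1[(i-a)\bmod A\ge j].$$
Every $p$ has average regret $j/A>\eta$ over $i$. For each $a$, the set $\{i:q_i(a)=1\}$ is admissible. Summing these $A$ constraints gives $j\sum_i\theta_i\ge A$. ∎

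### A.3 Proof of Lemma 4.3

Call a probability vector $u$ on $[m]$ a *unit* if $u\le\theta$. Call two units $(u,v)$ *compatible* if $u+v\le\theta$. Since $\sum_i\theta_i\ge2$, every unit has a compatible partner. Put $f(y,w)=y+w-2yw$, so that
$$1-2f(y,w)=(1-2y)(1-2w).$$

Write $x_j=(x_{ji})_i$. For compatible units, lowering the exponents to $u+v$ and applying the weighted AM–GM inequality gives
$$\prod_ix_{ji}^{\theta_i}\le\langle u,x_j\rangle\langle v,x_j\rangle .$$
The same holds for $1-x_j$. So the $j$th summand in the lemma is at least
$$h_j:=\max_{(u,v)\text{ compatible}}f(\langle u,x_j\rangle,\langle v,x_j\rangle)\ge0,$$
and it suffices to show that $\sum_jh_j\ge1$.

Call $j$ *light* if $h_j<1/2$, and *heavy* otherwise. If $j$ is light, no unit has $\langle u,x_j\rangle=1/2$. The units form a convex set, so these inner products all lie on one side of $1/2$. Flipping coordinate $j$ changes neither the hypothesis nor $h_j$, so assume they all lie below $1/2$.

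Let $e=\sum_{j\text{ light}}x_j$ and $E=\sum_{j\text{ light}}h_j$. For compatible $(u,v)$,
$$E\ge\langle u,e\rangle,\qquad 1-2E\le(1-2\langle u,e\rangle)(1-2\langle v,e\rangle).\tag{6}$$
The first inequality uses $f(y,w)\ge y$ for $y\le1/2$. The second uses $\sum_jy_jw_j\le(\sum_jy_j)(\sum_jw_j)$ for nonnegative terms.

If no coordinate is heavy, take a unit $u$ supported on $\{i:\mu_i(0,\dots,0)=0\}$. A union bound gives $e_i\ge1$ on its support, so $E\ge1$. If two coordinates are heavy, or if one is heavy and $E\ge1/2$, we are also done.

It remains to treat the case where only coordinate $1$ is heavy and $E<1/2$. Choose a unit $u$ supported on indices with $\mu_i(0,0,\dots,0)=0$, and a unit $v$ supported on indices with $\mu_i(1,0,\dots,0)=0$. They need not be compatible. Union bounds give
$$e_i\ge1-x_{1i}\ \text{ if }u_i>0,\qquad e_i\ge x_{1i}\ \text{ if }v_i>0,\qquad e_i\ge1\ \text{ if }u_iv_i>0.$$

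Let $o=\min(u,v)$ coordinatewise, and let $\omega$ be its total mass. Put $u'=u-o$ and $v'=v-o$. The vector $u'+v'+o=\max(u,v)$ is at most $\theta$ and has mass $2-\omega$. So some $o'\ge0$ of mass $\omega$ satisfies $u'+v'+o+o'\le\theta$. Set
$$X=1-2\langle u',e\rangle,\qquad Y=1-2\langle v',e\rangle.$$
Since $\langle o,e\rangle\ge\omega$, we have $X-2\omega\ge1-2\langle u,e\rangle\ge1-2E>0$. Likewise $Y-2\omega>0$.

Apply (6) to the compatible pairs $(u,v'+o')$ and $(u'+o',v)$. All the factors are positive because $E<1/2$. This gives
$$1-2E\le\min\{(X-2\omega)Y,\ X(Y-2\omega)\}.\tag{7}$$

Finally, let $\bar o=(o+o')/2$ and $\lambda=\langle\bar o,x_1\rangle\in[0,\omega]$. The pair $(u'+\bar o,v'+\bar o)$ is compatible, so
$$2h_1-1\ge\bigl(1-2\langle u'+\bar o,1-x_1\rangle\bigr)\bigl(1-2\langle v'+\bar o,x_1\rangle\bigr)\ge(X-2\omega+2\lambda)(Y-2\lambda).$$
The last expression is concave in $\lambda$, and its values at $0$ and $\omega$ are the two products in (7). Hence $2h_1-1\ge1-2E$, which is $h_1+E\ge1$. ∎

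### A.4 Proof of Theorem 4.4

Replacing $Q^*$ by $\hat Q$ changes every regret by at most $2\delta$. So for any $\beta\ge0$, Proposition 3.3 gives
$$\hat r(\hat{\mathbf c})\le\hat r_k^*+\beta\quad\Longrightarrow\quad L(\hat\pi)\le\frac{r_k^*+4\delta+\beta}{1-\gamma}.\tag{8}$$
With (2), this proves (a). Adding concepts never increases regret, so we take optimal sets below to have exactly $k$ elements.

**Part (b).** Let $\mathbf c^*$ attain $\hat r_k^*$, and let $T=\lceil Ak\ln n\rceil$. Run $T$ greedy steps for each level in $\{\hat r(W):W\subseteq\mathcal S,\ |W|\le A\}$, and keep the result of least estimated regret. By (1), one of these levels is $\hat r_k^*$.

At that level, each counted set is split by some concept of $\mathbf c^*$. So each greedy step multiplies the count by at most $1-1/k$. There are at most $n^A/2$ sets with between $2$ and $A$ elements, since each is the range of at least two ordered $A$-tuples. After $T$ steps the count is therefore zero, and (1) gives $\hat r(\hat{\mathbf c})\le\hat r_k^*$.

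For the randomized variant, give each concept weight $1$ and let $\xi=1/\lceil4A\ln n\rceil$. Repeat the following round, and return the best sample seen.

1. Draw $T$ concepts independently, in proportion to their weights.
2. In a cell of largest estimated regret, find an inclusion-minimal subset $W$ with the same regret. This takes polynomially many linear programs, and $|W|\le A$ by (1).
3. If the concepts that split $W$ hold at most a fraction $(1-\xi)/k$ of the weight, multiply their weights by $1+\xi$.

The sample does not split $W$. By a union bound, the test in step 3 fails with probability at most
$$\tfrac12n^Ae^{-T(1-\xi)/k}\le\tfrac12e^{1/4}<\tfrac23 .$$
Until some sample has regret at most $\hat r_k^*$, every update raises the weight of a member of $\mathbf c^*$. After $J$ such updates,
$$(1+\xi)^{J/k}\le\text{total weight}\le Ke^{J\xi(1-\xi)/k}.$$
Since $\ln(1+\xi)\ge\xi-\xi^2/2$, we get $J\le2k\xi^{-2}\ln K$. By Markov's inequality, $O(k\xi^{-2}\ln(2K))$ rounds succeed with probability at least $2/3$.

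**Part (c).** The case $G=0$ follows from (8), so assume $G>0$. Rounding changes each regret, measured in units of $G$, by at most $1/N$. Let $\tau^*$ be the optimal regret of $k$ concepts for the rounded table, attained by $\mathbf c^*$. Try every level $r(W)$ for sets $W$ of at most $A$ types, and keep the result of least estimated regret. By (1), one level is $\tau^*$, and we analyze that run.

Consider a nonzero term $(W,Z)$ of (4). For each type $i$ of positive weight, let $\mu_i$ be the law of $g_{\mathbf c^*}(s)$ for a uniform $s\in Z_i$. For any $z$, the types with $\mu_i(z)>0$ all occur in one cell of $\mathbf c^*$. They therefore form an admissible set, and (3) supplies the hypothesis of Lemma 4.3.

Adding the $j$th concept of $\mathbf c^*$ replaces this term by terms whose sum is the original times
$$\prod_ix_{ji}^{\theta^W_i}+\prod_i(1-x_{ji})^{\theta^W_i}.$$
Zero terms stay zero. Summing Lemma 4.3 over all terms gives
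$$\sum_{c\in\mathbf c^*}\bigl(\Phi(\mathbf c)-\Phi(\mathbf c\cup\{c\})\bigr)\ge\Phi(\mathbf c).$$
So the best concept multiplies $\Phi$ by at most $1-1/k\le e^{-1/k-1/(2k^2)}$. It suffices to minimize $\Phi$ within a factor $e^{1/(2k^2)}$, which needs only polynomial precision. Each step then multiplies $\Phi$ by at most $e^{-1/k}$.

There are at most $(N+1)^{A^2}$ conflicts, and each has total weight at most $\alpha_A(\eta)$. Hence $\Phi(\emptyset)\le(N+1)^{A^2}n^{\alpha_A(\eta)}$, and $\Phi<1$ within the stated number of steps. A cell containing every type of a conflict would contribute at least $1$, so no such cell remains. By (1), every cell has rounded regret at most $\tau^*+\eta$. Undoing the rounding,
$$\hat r(\hat{\mathbf c})\le G(\tau^*+\eta+1/N)\le\hat r_k^*+G(\eta+2/N).$$
Now apply (8). ∎

### A.5 Tools for the Lower Bounds

A *Label Cover* instance is a bipartite multigraph with a probability distribution on its edges and an alphabet $\Sigma$. Each edge $e=(u,w)$ has a partial map $\phi_e:\Sigma\to\Sigma$. A labeling satisfies $e$ if $\phi_e$ maps the label of the left vertex $u$ to that of the right vertex $w$. The *value* is the largest probability of the satisfied edges. We discard edges of probability zero and isolated vertices.

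We use two published results.

- **(LC1)** For every $\xi>0$, there is a fixed alphabet for which it is NP-hard to distinguish value $1$ from value at most $\xi$ (Arora et al., 1998; Raz, 1998).
- **(LC2)** For instances of size $M$ with $|\Sigma|\le M$, it is NP-hard to distinguish value $1$ from value at most $(\log M)^{-3}$ (Dinur and Steurer, 2014, Corollary 1.4 of the arXiv version).

The next lemma follows the construction of Naor et al. (1995). We include a proof for our parameters.

**Lemma A.1.** *Fix an integer $D\ge2$ and $C>0$, and let $t=\lceil C\ln M\rceil$. In time polynomial in $M$, one can construct $\mathcal F\subseteq[D]^{[M]}$ of size at most $(D/(D-1))^tM^{o(1)}$ with the following property. For every $S\subseteq[M]$ with $|S|\le t$ and every $d:S\to[D]$, some $f\in\mathcal F$ differs from $d$ at every point of $S$.*

*Proof.* Let $b=\lceil\sqrt t\rceil$, and let $B$ be the $(\lceil t^2\log_2M\rceil+1)$th prime, so $B$ is polylogarithmic in $M$. The product of the positive pairwise differences in $S$ is at most $M^{t^2}$. Some prime $p\le B$ does not divide it, and reduction modulo $p$ is then injective on $S$.

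First consider requirements on at most $b$ points of $\{0,\dots,B-1\}$. There are at most $(BD+1)^b=M^{o(1)}$ of them. A random function meets each with probability at least $\kappa=(1-1/D)^b$. The method of conditional expectations finds a function meeting a $\kappa$ fraction of any list of requirements. Repeating this gives a family $\mathcal F_0$ that meets all of them, with $|\mathcal F_0|\le1+\kappa^{-1}b\ln(BD+1)$.

A member of $\mathcal F$ is specified by a prime $p\le B$, a division of $\{0,\dots,B-1\}$ into $b$ intervals, and one member of $\mathcal F_0$ per interval. On input $\ell$, it evaluates the appropriate member at $\ell\bmod p$. Some division puts at most $b$ points of the image of $S$ in each interval, so the property holds. The size is at most $B(B+1)^b|\mathcal F_0|^b$, and $b^2=t+O(\sqrt t)$ gives the bound. ∎

### A.6 Proof of Theorem 4.5

Fix a configuration with $r([m])>\tau+\eta$ and width $\alpha=\alpha_A(\eta)$. We may take it rational. Indeed, a small increase in $\tau$ and a smaller perturbation of the vectors keep admissible sets admissible and preserve the strict inequality. Choose $\eta'$ with $\eta<\eta'<r([m])-\tau$.

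We show that it is NP-hard to distinguish the following cases, for absorbing MDPs with $G\le1$.

- **Yes:** $r_k^*\le\tau$.
- **No:** every set of at most $(1-\zeta)\alpha k\ln n$ concepts has regret at least $r([m])$.

This proves the first claim, because $r(\hat{\mathbf c})=(1-\gamma)L(\hat{\mathbf c})$ can be computed in polynomial time. For the second claim, use the cyclic configuration with $j=1$. It has $\tau=0$, width $A$ and regret $1/A$, and the uniform distribution attains that regret.

**Parameters.** Choose $\xi\in(0,1)$ with $(1-\xi)^4\ge1-\zeta$, and an integer $D>1/\xi$. Take an instance of (LC2) with $M$ large and $\Sigma\subseteq[M]$. Let $t$ and $\mathcal F$ be as in Lemma A.1, for a constant $C$ chosen below.

Replace each left vertex of marginal probability $p$ by $\lceil M^3p\rceil+M$ copies, dividing the probability of each edge equally among them. The value is unchanged, because a labeling of the copies is a randomized labeling of the original instance. There are now $(1+o(1))M^3$ left vertices, each of probability at most $M^{-3}$. Two independent edges at a right vertex share their left endpoint with probability at most $1/M$.

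By duality for (3), there is a fixed rational distribution $\lambda$ on admissible sets with
$$\Pr_{I\sim\lambda}[i\notin I]\le1/\alpha\quad\text{for every }i\in[m].\tag{9}$$
Write $\lambda$ as the image of the uniform distribution on $\mathbb Z_b$ under a map $\chi$, for a constant $b$. Let $\mathcal O$ be the family of maps
$$o(\ell)=\chi\Bigl(y_0+\sum_hy_h\ell_h\Bigr),\qquad y_0,y_1,\ldots\in\mathbb Z_b,$$
where $\ell_1,\ell_2,\dots$ are the binary digits of the label $\ell$. It has $M^{O(1)}$ members. For uniform $y$, the sets $o(\ell)$ are pairwise independent with law $\lambda$.

**Construction.** A *block* consists of a right vertex $w$, edges $(e_{i,d})_{i\in[m],d\in[D]}$ at $w$ with distinct left endpoints $u_{i,d}$, and a map $o\in\mathcal O$. Each block has an absorbing state $(i,f)$ for every $i\in[m]$ and $f\in\mathcal F$, with reward vector $q_i$. Its action values are $q_i$ plus a constant, so $G\le1$.

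The bank has two kinds of concept.

- There are $O(\log M)$ *address concepts*, which give the index of the block in binary.
- There is a *label concept* $c_{u,\sigma}$ for each left vertex $u$ and label $\sigma$. It equals $1$ at state $(i,f)$ of a block exactly when $u=u_{i,d}$ for some $d$, the label $\ell=\phi_{e_{i,d}}(\sigma)$ is defined, $i\notin o(\ell)$, and $f(\ell)=d$.

Let $k$ be the number of left vertices plus the number of address concepts.

We have $n\le M^{c_0}|\mathcal F|$ with $c_0$ independent of $C$. So the construction is polynomial, and $\ln n\le t/(D-1)+(c_0+1)\ln M$. Since $(1-\xi)/(D-1)<1/D$, we can fix $C$ so that, for large $M$,
$$(1-\xi)\ln n\le t/D,\qquad(1-\xi)k\le M^3.\tag{10}$$

**Completeness.** Given a labeling that satisfies all edges, select the address concepts and the label concept it specifies for each left vertex. Consider a block whose right vertex has label $\ell$.

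If $i\in o(\ell)$, all selected label concepts vanish at $(i,f)$. If $i\notin o(\ell)$, exactly one equals $1$, namely that of $u_{i,f(\ell)}$. The left endpoints are distinct, so this concept identifies $i$. Thus the indices $i$ in any cell either lie in the admissible set $o(\ell)$ or are all equal. Hence $r_k^*\le\tau$.

**Soundness.** Suppose the value is at most $(\log M)^{-3}$, and let $|\mathbf c|\le(1-\zeta)\alpha k\ln n$. Put $\Lambda=(1-\xi)\alpha t$. By (10), $|\mathbf c|\le(1-\xi)\Lambda M^3/D$. Define the list $\mathcal L(u)=\{\sigma:c_{u,\sigma}\in\mathbf c\}$.

Draw $w$ from its marginal, then draw the $mD$ edges independently given $w$. The total $Y_i=\sum_d|\mathcal L(u_{i,d})|$ has mean at most $(1-\xi)\Lambda$, so $\Pr[Y_i\le\Lambda]\ge\xi$. Given $w$, the $Y_i$ are independent and identically distributed. Jensen's inequality therefore gives
$$\Pr[Y_i\le\Lambda\text{ for all }i]\ge\xi^m.\tag{11}$$

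Say two of the edges *agree* if both lists have size at most $\Lambda$ and their projections intersect. To bound the probability of this, label each left vertex by a random member of its list. Label each right vertex by drawing an incident edge and projecting an independent random member of that edge's list. Use arbitrary labels where these are undefined. The expected value of this labeling is at least $\Pr[\text{agree}]/\Lambda^2$. So
$$\Pr[\text{agree}]\le\Lambda^2(\log M)^{-3}=o(1).$$

There are constantly many pairs of edges, and repeated left endpoints also have probability $o(1)$. By (11), some outcome has distinct left endpoints, all $Y_i\le\Lambda$, and pairwise disjoint projected lists. Fix this outcome.

Let $S_i=\bigcup_d\phi_{e_{i,d}}(\mathcal L(u_{i,d}))$. Then $|S_i|\le\Lambda$, and each $\ell\in S_i$ comes from a unique index $d_i(\ell)$. For random $o$, put
$$S_i'=\{\ell\in S_i:i\notin o(\ell)\}.$$
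By (9) and pairwise independence, $|S_i'|$ has mean at most $(1-\xi)t$ and variance at most $t$. By Chebyshev's inequality, it exceeds $t$ with probability at most $1/(\xi^2t)=o(1)$. Fix $o$ with $|S_i'|\le t$ for all $i$. This specifies a block.

By Lemma A.1, for each $i$ some $f_i\in\mathcal F$ differs from $d_i$ throughout $S_i'$. Every selected label concept then vanishes at $(i,f_i)$. These $m$ states also share an address, so they lie in one cell. Thus $r(\mathbf c)\ge r([m])$. ∎

### A.7 Proof of Theorem 4.6

Use (LC1) with $\xi=\zeta/3$. Pad its alphabet to size $A\ge1/\xi$ with labels that satisfy no edge, and identify actions with labels.

**One component.** Given a Label Cover instance, create a state $(v,e,\sigma,h)$ for every vertex $v$, edge $e$ at $v$, and labels $\sigma,h$. Action $a$ earns $1$ if $a=h$, or if giving $a$ to $v$ and $\sigma$ to the other endpoint satisfies $e$. Otherwise it earns $0$. Also create a start state for each $v$, where every action earns $1$.

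After action $a$ at any state with vertex $v$, draw an edge $e'$ from the edge distribution conditioned on containing $v$. Move to $(v',e',a,h')$, where $v'$ is the other endpoint and $h'$ is uniform. Reward $1$ is always available, so $V^*=1/(1-\gamma)$ and $Q^*=R+\gamma/(1-\gamma)$.

Consider policies that depend only on $v$. If the instance has value $1$, playing a satisfying labeling earns $1$ at every step after the first. Its loss is at most $1$ from every state, and $0$ from the start states.

Suppose instead that the value is at most $\xi$, and fix any such policy $\pi$. Draw an edge $e$ and a uniform endpoint $v$. Draw $\sigma$ from $\pi$ at the other endpoint, and draw $h$ uniformly. This state distribution is stationary under $\pi$. Since $\pi$ defines a randomized labeling, the expected reward per step is at most $\xi+1/A\le2\xi$. Hence
$$L(\pi)\ge\frac{1-2\xi}{1-\gamma}>\frac{1-\zeta}{1-\gamma}.$$
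A mixture of start states reaches this distribution in one step, so some start state also has positive loss.

**Many components.** Take the disjoint union of the components for $J$ instances. *Public* concepts encode the component and vertex in binary. Each component also has *private* concepts, which encode its states in binary and vanish elsewhere. Let $k=O(\log n)$ be the number of public concepts plus the largest number of private concepts of a component.

Suppose at most one instance has value below $1$. Select the public concepts and that instance's private concepts, if there is such an instance. This shows that $L_k^*\le1$. It also gives zero loss from the uniform distribution on start states.

If no private concept of a component is selected, every policy on that component depends only on $v$. So under either guarantee in the theorem, such a component must have value $1$. When $kn^c<J$, the algorithm's output leaves at least one such component.

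**Deciding satisfiability.** Let $\psi$ be a formula of length $J$, with $J$ large. We maintain a set $\mathcal P$ of assignment prefixes of equal length, starting with the empty prefix. The invariant is that, if $\psi$ is satisfiable, some solution extends a member of $\mathcal P$.

Extend every prefix by one bit in both ways. While $|\mathcal P|\ge J$, choose distinct $p_1,\dots,p_J\in\mathcal P$ and form the NP statements
$$\text{“some solution of }\psi\text{ extends a member of }\mathcal P\setminus\{p_i\}\text{”},\qquad i\in[J].$$
If $\psi$ is satisfiable, at most one is false. Reduce each to (LC1), and build the union above.

Since $|\mathcal P|<2J$, we have $n\le J^b$ for a constant $b$. With $c=1/(2b)$, we get $kn^c=O(\sqrt J\log J)<J$. Run the supposed algorithm, and delete $p_i$ for a component $i$ with no selected private concept. If $\psi$ is satisfiable, statement $i$ is true, so the invariant is preserved.

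Repeat this for every variable. After polynomially many calls, fewer than $J$ complete assignments remain, and we check them directly. Thus P = NP. ∎

### A.8 Proof of Proposition 4.7

Take absorbing states $s_0,\dots,s_K$, and let the concepts be the indicators of $s_1,\dots,s_K$. We use two actions, and duplicate the second if $A>2$. For large $H$, set $\hat Q(s_0,\cdot)=(0,H)$ and $\hat Q(s_i,\cdot)=(\delta,-\delta)$ for $i\ge1$.

Suppose $\hat{\mathbf c}$ omits concept $i$. Let $Q^*(s_0,\cdot)=(0,H)$ and $Q^*(s_i,\cdot)=(2\delta,-2\delta)$, and let $Q^*$ vanish elsewhere. Then $\|\hat Q-Q^*\|_\infty\le\delta$, and concept $i$ alone supports an optimal policy. However, $s_0$ and $s_i$ share a cell of $\hat{\mathbf c}$, so
$$(1-\gamma)L(\hat{\mathbf c})\ge\min_{p\in[0,1]}\max\{Hp,\ 4\delta(1-p)\}=\frac{4\delta H}{H+4\delta}.$$
This exceeds $(4-\zeta)\delta$ for large $H$.

For the last claim, take $A$ absorbing states with $Q^*(i,a)=\epsilon\mathbf 1[a=i]$ and a bank of constant concepts. Then $\epsilon_k^*=\epsilon$, and every selection has loss $(1-1/A)\epsilon/(1-\gamma)$. ∎
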